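# Forecast Amplification in Dynamic Procurement: How the Residual Tree Order Depends on Covariates

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The Residual Tree method of Ban, Gallien and Mersereau (2019) turns a new product's covariates into forecasts, and the forecasts into orders, under lost sales and several supplier lead times. We ask what kind of function of the covariates the first order is, and how far one extra unit of forecast demand can move it.

**Academic/practical relevance:** Classical results bound by one the response of an optimal lost-sales order to stock on hand or in transit. Covariates act on future demand instead, and those results do not cover them.

**Methodology:** We study the tree linear program with linear costs and interval order constraints. Upper bounds follow from its bases, and lower bounds from explicit trees.

**Results:** Over all costs, capacities and finite $T$-period trees, the largest response to one unit of forecast is at most one if all lead times are zero. It is $2^{\Theta(T)}$ if positive lead times exist and differ by at most one, and $2^{2^{\Theta(T)}}$ otherwise. For one supplier with lead time $\ell\ge1$ and $T\ge\ell+3$, it is exactly $2^{T-\ell-3}$. The possible responses to the last-period forecast on a unit interval are then precisely the nonnegative continuous piecewise linear functions with integer slopes within this bound. With lead time one, independent demands and a long enough horizon, the first order can approximate any nonnegative continuous function of several covariates on a cube.

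**Managerial implications:** A higher forecast can correctly lead to a much smaller order, so monotonicity and unit-for-unit adjustment are not valid checks on a recommendation. Our instances are constructed worst cases, and the optimal cost remains stable in all of them.

*Key words:* inventory management, lost sales, covariates, Residual Tree method, multiple suppliers, sensitivity analysis

## 1. Introduction

A buyer who uses a procurement tool will change an input and watch the recommendation. She may revise a product attribute, edit a forecast, or replace one comparable article with another. Ban, Gallien and Mersereau (2019), henceforth BGM, report that buyers at Zara found the last of these choices to have a substantial effect on the quantities proposed. Their Residual Tree method replaces that choice by a regression. It adds past residuals to the new product's forecast, arranges them in a tree, and solves a linear program for each covariate vector.

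The method therefore defines a map from covariates to orders. BGM give one glimpse of how orders respond to forecasts. In their two-period experiment, the second order rises by about two units per unit of first-period demand. They attribute one unit to depleted stock and one to the higher forecast. This accounting suggests that a unit of forecast adds between zero and one unit to an order.

We determine when that is true. It holds if all lead times are zero. It fails with a single supplier, a lead time of one period, stationary costs and independent demands. The order can then fall as the forecast rises, at a rate exponential in the horizon. Apart from integrality of the slopes and an explicit bound on them, the response to the last-period forecast can have any piecewise linear shape. With two suppliers whose positive lead times differ by at least two, the rate can be doubly exponential. That construction uses time-varying costs and supply calendars, and a nonlinear function of past demand as a covariate.

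The cause is that one order must serve both outcomes of the current period. After a stock-out, next period's stock is the order alone. After weak sales, it is the order plus the leftover. The ideal leftover is therefore the *difference* of two stock targets for the next period. Each of those targets is again a difference, so the number of terms doubles in every period.

Section 2 reviews related work and Section 3 gives the model. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. The proofs are in the Electronic Companion.

## 2. Literature Review

The closest work is the sensitivity theory of lost-sales systems. Karlin and Scarf (1958) and Morton (1969) show that the optimal order decreases in stock on hand and in transit, at a rate of at most one. Zipkin (2008) derives this from $L^\natural$-convexity. Huh and Janakiraman (2010) and Li and Yu (2014) obtain related bounds for serial and multi-supplier systems. With immediate delivery, Karlin (1960) shows that stochastically larger demands raise the optimal stock levels. Wang and Dong (2026) prove a unit bound for the response of a backlog system to a future capacity. In contrast, we perturb future demand in a lost-sales system with lead times. We know of no earlier sharp bound for this case, or description of the possible responses.

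A second stream concerns multiple suppliers. Consecutive lead times are known to be simpler than others under backlogging (Fukuda 1964, Whittemore and Saunders 1977), and base-stock structure can fail with three delivery modes (Feng et al. 2006). Our Theorem 1 measures a related divide under lost sales. For covariate-based decisions, Ban and Rudin (2019) study linear ordering rules for the newsvendor, and Kannan et al. (2022) give convergence rates for residual-based two-stage programs.

Methodologically, right-hand-side sensitivity of linear programs is governed by subdeterminants (Cook et al. 1986). For general multistage matrices, Klein and Reuter (2022) and Hunkenschröder et al. (2024) give doubly exponential upper and lower bounds on the related Graver norms. Our doubly exponential upper bound is an elementary argument in that spirit. The lower bound of Hunkenschröder et al. chooses the matrix freely. Ours may use only inventory balance equations and a forecast shift common to all scenarios, and it must produce an optimal order.

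We also borrow several ideas. These are the bound on path length in graphs of bounded tree-depth (Nešetřil and Ossona de Mendez 2012), the median representation of Moulin (1980), and the exchange of lead time for advance demand information (Hariharan and Zipkin 1995). Joining branches "in series" was suggested by voltage multipliers (Makowski and Maksimović 1995). Boldrin and Montrucchio (1986) show that optimal growth policies can be arbitrary when the objective may be chosen. In our Theorems 2 and 3 the cost parameters are given.

## 3. Model

### 3.1. Demand Trees and Forecast Shifts

A *scenario tree* is a finite rooted tree with stages $1,\dots,T+1$. A node $u$ of stage $t$ represents the information at the start of period $t$ and has probability $\pi(u)>0$. Each child $w$ of $u$ carries the period-$t$ demand $d(w)+\mu_t$, where $d(w)\ge0$. We call $\mu\in\mathbb R_+^T$ the *forecast shift*.

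A *residual tree* is a scenario tree generated by

$$D_t=\alpha_t+\beta_t^\top \mathbf x_t+\varepsilon_t ,$$

where the residuals $\varepsilon_t$ are independent, finitely supported, and have rational probabilities. The vector $\mathbf x_t$ holds static covariates and dynamic ones, the latter being functions of past demands. If the dynamic covariates are linear, a change in the static covariates is a forecast shift. A static covariate that enters only the last regression shifts $\mu_T$ alone, whatever the dynamic covariates are.

Every such tree is produced by BGM's method from some data set. List all its paths with multiplicities proportional to their probabilities, once for each corner of a box of static covariates. The centered residuals are then orthogonal to the regressors, so least squares returns the model.

### 3.2. Optimization Problem Formulation

Supplier $j=1,\dots,S$ has lead time $\ell_j\ge0$, unit cost $c_{tj}$ and finite capacity $K_{tj}\ge0$. Orders that would arrive after period $T$ are not allowed. As in BGM, holding costs satisfy $h_t>0$ for $t<T$. Lost-sales penalties and the salvage value satisfy $b_1\ge\dots\ge b_T>v\ge0$. Write $h_T=-v$, and let $a(u)$ be the total delivery at node $u$. The tree problem is

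$$
\begin{aligned}
\min\ \ &\sum_u\pi(u)\sum_j c_{tj}q_j(u)+\sum_w\pi(w)\,[\,b_t\,l(w)+h_t\,I(w)\,]\\
\text{s.t.}\ \ &I(w)=I(u)+a(u)+l(w)-d(w)-\mu_t,\\
&I(w)\ge0,\qquad l(w)\ge0,\qquad 0\le q_j(u)\le K_{tj}.
\end{aligned}\tag{TP}
$$

Here $w$ is a child of $u$, $t$ is the stage of $u$, and the root has stock $I_0\ge0$. This is BGM's problem (EPP) with interval order sets. Their Proposition 1 and its proof show that, for fixed orders, the optimal $I$ and $l$ follow the lost-sales recursion $I(w)=(I(u)+a(u)-d(w)-\mu_t)^+$.

The *first order* $q^*(\mu)$ is the lexicographically smallest optimal order vector at the root. It is continuous and piecewise affine in $\mu$ (Lemma EC.1). None of our lower bounds relies on the tie-breaking rule.

A *slope* is the derivative of $\theta\mapsto q_j^*(\mu+\theta e_t)$ on one of its linear pieces. For given lead times, $\Lambda_T$ is the supremum of the absolute slopes over all costs, capacities, initial stocks and scenario trees. With one supplier, the *response curve* is $\theta\mapsto q^*(\theta e_T)$ on $[0,1]$. Costs are *stationary* if $c$, $b$ and $h$ do not depend on the period and $b>c>v$.

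## 4. Theory: The Response of the First Order

The lead times alone decide the order of growth of $\Lambda_T$.

**Theorem 1.** *Fix the lead times of $S$ suppliers.*

*(i) If all lead times are zero, every slope is $0$ or $1$.*

*(ii) Suppose some lead time $\ell$ is positive and no two positive lead times differ by more than one. Then every slope is an integer, and for $T\ge\ell+3$,*
$$2^{T-\ell-3}\le\Lambda_T\le2^{(S+1)T+1}.$$

*(iii) Suppose two lead times satisfy $1\le\ell'\le\ell-2$. Then for $T\ge\ell+7$,*
$$2^{2^{\lfloor (T-\ell-5)/2\rfloor}}-1\le\Lambda_T\le2^{2^{(S+1)T}}.$$

*Both lower bounds remain valid when the supremum is restricted to residual trees. Linear lagged demands suffice in (ii). In (iii) we use one nonlinear dynamic covariate per period.*

For one supplier we identify every possible response curve.

**Theorem 2.** *Consider one supplier with lead time $\ell\ge1$, and let $T\ge\ell+3$.*

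*(a) Every slope with respect to $\mu_t$ is $0$ or $1$ if $t\le\ell+2$. For $t\ge\ell+3$ it is an integer of absolute value at most $2^{t-\ell-3}$.*

*(b) Fix any stationary costs. Let $g:[0,1]\to\mathbb R_+$ be continuous and piecewise linear, with integer slopes of absolute value at most $2^{T-\ell-3}$. Then $g$ is the response curve of an instance with these costs. In that instance no order is allowed in period $T-\ell$, and no other capacity binds. If $T\ge\ell+4$ and the slopes are at most $2^{T-\ell-4}$ in absolute value, ordering can be allowed in period $T-\ell$ too.*

*(c) For $\ell=1$, the instances in (b) are residual trees with one static covariate and independent demands. For $\ell\ge2$, $g$ is a uniform limit of response curves of residual trees that also use linear lagged demands.*

The next two results concern the classical model: one supplier, lead time one, stationary costs, independent demands, and no binding capacity in any period.

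**Theorem 3.** *Fix the costs of the classical model, a continuous $F:[0,1]^m\to\mathbb R_+$, and $\epsilon>0$. For every large enough $T$ there is a residual tree with $m$ static covariates whose first order is within $\epsilon$ of $F$ on $[0,1]^m$. Each covariate shifts one of the last $m$ periods with coefficient one.*

These constructions use one period with many branches. Exponential growth does not require this.

**Proposition 1.** *Fix rational costs in the classical model and let $T=2n+4$. There is a residual tree with at most two branches per node, with unequal probabilities allowed, in which raising $\mu_T$ from $0$ to $1$ changes the first order by at least $2^{n-1}$ in absolute value.*

We now describe the main ingredient. Take lead time one and stationary costs. Purchases plus initial stock equal sales plus final stock. So, up to a constant, we may treat purchases as free, charge $p=b-c$ per lost sale, and charge $c-v$ per unit left at the end.

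Let $U_t(x)$ be the resulting cost-to-go with stock $x$ after the period-$t$ delivery, and let

$$k_t(s)=\operatorname*{arg\,min}_{x\ge0}\,\{U_t(x)-sx\}$$

be the stock target at marginal cost $s$. Suppose period-$t$ demand is very large with probability $P$ and equals $d$ otherwise. Lemma EC.2 shows that

$$k_t(s)=d+k_{t+1}\!\Big(\frac{\lambda}{1-P}\Big)-k_{t+1}\!\Big(-\frac{\lambda}{P}\Big)\quad\text{when }\lambda:=s-h+P(h+p)>0.\tag{1}$$

Iterating (1) writes the first order as a signed sum of exponentially many targets of one late period. The demand distribution of that period lets us prescribe each target separately.

**Remarks.**

1. *Covariates that raise all demands.* For $\ell=1$, the first instance in Theorem 2(b) satisfies $q^*(\mu)=\mu_1+\mu_2+g(\mu_T)$ on all of $[0,1]^T$. A covariate that raises every period's demand by $\theta$ thus produces the response $2\theta+g(\theta)$.

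2. *A fast supplier.* Add a zero-lead-time supplier with cost $c_f>c$, as in BGM's four-period experiments. This replaces $U_t'$ by $\max\{U_t',c-c_f\}$ and leaves $k_t(s)$ unchanged for $s>c-c_f$. The proof of Lemma EC.4 uses only values of $s$ arbitrarily near zero, and its Ending B has no use for the fast supplier. So Theorem 3, and the last sentence of Theorem 2(b) for $\ell=1$, still hold.

3. *Continuous residuals.* For $\ell=1$, replace the demands by independent nonnegative ones with densities, each within $\delta$ of the original in $L^1$. The cost-to-go functions are Lipschitz, so they change uniformly by $O(\delta)$. Our first orders are unique, so by compactness the perturbed ones converge to them uniformly as $\delta\to0$.

4. *Costs are stable.* For fixed orders, a unit of demand changes the cost by at most $L=b_1+\sum_{t<T}h_t$. A plan that is optimal for $\mu$ therefore loses at most $2L\|\mu-\mu'\|_1$ under $\mu'$. What is amplified is the recommended quantity.

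## 5. Numerical Example

This example can be checked by hand. Let $T=5$, $\ell=1$, $I_0=0$, $c=8$, $b=13$, $h=4$ and $v=0$, so $p=5$. No order is allowed in period 4. Demands are independent:

- $D_1=0$.
- $D_2=400$ with probability $1/2$, and $0$ otherwise.
- $D_3=400$ with probability $2/3$, and $0$ otherwise.
- $D_4=0,100,200,300$ with probabilities $0.1,\,0.5,\,0.2,\,0.2$.
- $D_5=\theta$, where $0<\theta<100$.

A marginal unit in period 4 costs $-5$ if it is sold at once, $-1$ if it is sold in period 5, and $12$ if it is never sold. Averaging over $D_4$ gives Table 1.

| $x$ just above | $0$ | $\theta$ | $100$ | $100+\theta$ | $200$ | $200+\theta$ | $300$ | $300+\theta$ |
|---|---|---|---|---|---|---|---|---|
| $U_4'(x)$ | $-4.6$ | $-3.3$ | $-1.3$ | $5.2$ | $6$ | $8.6$ | $9.4$ | $12$ |

*Table 1: Marginal cost of stock in period 4.*

In (1) we have $\lambda=s+2$ in period 3 and $\lambda=s+\frac12$ in period 2. Hence

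$$
\begin{aligned}
k_3(1)&=k_4(9)-k_4(-4.5)=300-\theta,\\
k_3(-1)&=k_4(3)-k_4(-1.5)=\theta,\\
q^*=k_2(0)&=k_3(1)-k_3(-1)=300-2\theta .
\end{aligned}
$$

Each extra unit of certain demand in period 5 *lowers* the unique optimal first order by two units. By Theorem 2(a), no five-period instance with one supplier and lead time one has a steeper response.

## 6. Conclusion

Unit-for-unit accounting of forecasts is guaranteed only when all lead times are zero. With one supplier and a positive lead time, integer slopes and the bound $2^{T-\ell-3}$ are the only restrictions on a nonnegative piecewise linear response curve. A model that learns orders directly from covariates therefore cannot impose monotonicity, or a horizon-independent Lipschitz constant, without excluding some optimal rules.

These are worst-case results, and they do not say how often large slopes occur in retail data. We have not found the exact constants for several suppliers. It also remains open whether log-concave residuals restore a bound that is independent of the horizon.

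## References

Ban, G.-Y., J. Gallien, A. J. Mersereau. 2019. Dynamic procurement of new products with covariate information: The residual tree method. *Manufacturing & Service Operations Management* **21**(4).

Ban, G.-Y., C. Rudin. 2019. The big data newsvendor: Practical insights from machine learning. *Operations Research* **67**(1) 90–108.

Boldrin, M., L. Montrucchio. 1986. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* **40**(1) 26–39.

Cook, W., A. M. H. Gerards, A. Schrijver, É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Mathematical Programming* **34** 251–264.

Feng, Q., S. P. Sethi, H. Yan, H. Zhang. 2006. Are base-stock policies optimal in inventory problems with multiple delivery modes? *Operations Research* **54**(4) 801–807.

Fukuda, Y. 1964. Optimal policies for the inventory problem with negotiable leadtime. *Management Science* **10**(4) 690–708.

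Hariharan, R., P. Zipkin. 1995. Customer-order information, leadtimes, and inventories. *Management Science* **41**(10) 1599–1607.

Huh, W. T., G. Janakiraman. 2010. On the optimal policy structure in serial inventory systems with lost sales. *Operations Research* **58**(2) 486–491.

Hunkenschröder, C., K.-M. Klein, M. Koutecký, A. Lassota, A. Levin. 2024. Tight lower bounds for block-structured integer programs. *Proceedings of IPCO*; arXiv:2402.17290.

Kannan, R., G. Bayraksan, J. R. Luedtke. 2022. Data-driven sample average approximation with covariate information. arXiv:2207.13554.

Karlin, S. 1960. Dynamic inventory policy with varying stochastic demands. *Management Science* **6**(3) 231–258.

Karlin, S., H. Scarf. 1958. Inventory models of the Arrow–Harris–Marschak type with time lag. *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Klein, K.-M., J. Reuter. 2022. Collapsing the tower: On the complexity of multistage stochastic IPs. *Proceedings of SODA*.

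Li, Q., P. Yu. 2014. Multimodularity and its applications in three stochastic dynamic inventory problems. *Manufacturing & Service Operations Management* **16**(3) 455–463.

Makowski, M. S., D. Maksimović. 1995. Performance limits of switched-capacitor DC-DC converters. *Proceedings of IEEE PESC*.

Morton, T. E. 1969. Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Review* **11**(4).

Moulin, H. 1980. On strategy-proofness and single peakedness. *Public Choice* **35**(4) 437–455.

Nešetřil, J., P. Ossona de Mendez. 2012. *Sparsity: Graphs, Structures, and Algorithms*. Springer.

Wang, Q., D. Dong. 2026. When later capacity losses require more inventory: A three-period classification with two-point demand. arXiv:2611.38771.

Whittemore, A. S., S. C. Saunders. 1977. Optimal inventory under stochastic demand with two supply options. *SIAM Journal on Applied Mathematics* **32**(2) 293–305.

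Zipkin, P. 2008. On the structure of lost-sales inventory models. *Operations Research* **56**(4) 937–944.

---

# Electronic Companion

## Appendix A: Proofs of the Upper Bounds

**Lemma EC.1.** *The first order is continuous and piecewise affine in the vector of all demands. Every slope is obtained by differentiating a nonsingular square system of constraints of (TP), held as equalities.*

*Proof.* The value of a feasible and bounded linear program is continuous and piecewise affine in its right-hand side. Minimize the cost, fix it at its optimal value, and then minimize the variables one after another, starting with the root orders. Each value obtained is a composition of such functions.

The resulting solution is a vertex. As $\theta$ varies, it therefore always agrees with one of finitely many affine functions, each defined by a nonsingular system. On a linear piece it must coincide with one of them. $\square$

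Substitute out $I$ and arrange the other variables chronologically. At each node, list the lost sales of the period just ended and then the $S$ orders. This gives a *variable tree* with at most $H=(S+1)T$ variables on any chain from the top. Every constraint involves variables of a single chain.

**Proof of the upper bound in Theorem 1(iii).** Put the root order of interest at the top. The differentiated system has coefficients and right-hand sides in $\{0,\pm1\}$.

Eliminate the variables in rounds, deepest first. For each deepest variable choose an equation containing it. Remove the variable from the other equations by integer cross-multiplication, and discard the chosen equation. The system stays square and nonsingular, and each equation stays on a chain.

An equation changes at most once per round, so a bound $N$ on the entries becomes $2N^2$. After $i$ rounds $2N\le2^{2^i}$. The last equation gives the slope as an integer of size at most $2^{2^H}$ divided by a nonzero integer. $\square$

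**Proof of Theorem 1(i), and of integrality and the upper bound in (ii).** List the orders of each node by increasing lead time. Positive lead times differ by at most one, so the orders with positive lead time arrive in the sequence in which they are listed.

Make the following invertible change of variables. Replace each order with positive lead time by the running total $Y$ of such orders. Replace every other variable by the running value $Z$ of sales minus zero-lead-time orders. Add a ground vertex of value $0$ above the top.

An order bound restricts the difference of two successive $Y$'s or two successive $Z$'s. The constraint $l(w)\ge0$ says that an increment of $Z$ is at most $d(w)+\mu_t$. The constraint $I(w)\ge0$ says that $Z-Y\le I_0$, where $Y$ is the total already delivered. So each constraint is an edge between a vertex and one of its ancestors, and a nonsingular system is a spanning tree.

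An order is the difference of two vertices, and hence a signed sum of right-hand sides along a simple path. Each right-hand side has derivative $0$ or $1$. The slope is therefore an integer bounded by the length of the path. Every path has a vertex that is an ancestor of all its other vertices, and deleting that vertex leaves at most two paths of smaller height. By induction a path has fewer than $2^{H+1}$ vertices, which proves the bound in (ii).

In case (i) there are no $Y$'s. Every edge joins a vertex to its parent, except that sales vertices are also joined to the ground. Write a root order as $Z'-Z$, with $Z'$ the parent of $Z$. If this edge is in the spanning tree, the slope is $0$.

Otherwise the path from $Z'$ to the ground ascends through order bounds, so $Z'$ has derivative $0$. The path from $Z$ descends and then jumps to the ground. It passes at most one period-$t$ sales edge, so $Z$ has derivative $0$ or $-1$. The slope is $0$ or $1$. $\square$

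**Proof of Theorem 2(a).** Along a scenario, the lost-sales recursion gives

$$I_{r'}=\max\Big\{0,\ \max_{r\le r'}\Big[I_0\mathbf 1\{r=1\}+\sum_{i=r}^{r'}(a_i-D_i)\Big]\Big\}.$$

So the cost, as a function of the orders alone, is affine on each cell of a hyperplane arrangement. Each hyperplane is an order bound or sets one of the bracketed expressions to zero. The lexicographically smallest optimum is a vertex of a cell. As in Lemma EC.1, the derivatives $\dot q(u)$ with respect to $\mu_t$ solve a nonsingular system of equations of two types:

$$\dot q(u)=0,\qquad\text{or}\qquad\sum_{i=r}^{r'}\dot a_i=\mathbf 1\{r\le t\le r'\}\ \text{ along a scenario}.$$

Let $\tau=t-\ell$, and first suppose $\tau\ge2$. Add a ground node of stage $0$ above the root, with $\eta=0$ there. For a node $u$ of stage at most $T-\ell$, let $\eta(u)$ be the sum of $\dot q$ over $u$ and its ancestors, minus $\mathbf 1\{\text{stage}(u)\ge\tau\}$.

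An equation of the second type says that $\eta$ is equal at a node and one of its ancestors. An equation of the first type says that $\eta(u)-\eta(\text{parent})$ is $-1$ if $u$ has stage $\tau$, and $0$ otherwise. The equations form a spanning tree, and the slope is $\eta(\text{root})$.

Follow the tree path from the root to the ground. The value of $\eta$ changes only on certain edges between stages $\tau-1$ and $\tau$. It falls by one going down such an edge and rises by one going up. Each node of stage $\tau-1$ is entered and left at most once, so its edges contribute $-1$, $0$ or $1$ in total. If $\tau=2$, that node is the root, which is only left, and the slope is $0$ or $1$.

Let $\tau\ge3$, and let $n_i$ count the path's nodes of stage at most $i$. The two ends give $n_1=2$. Deleting these $n_i$ nodes leaves at most $n_i-1$ subpaths. Each subpath lies in the subtree of one node of stage $i+1$, so it contains at most one node of that stage. Hence $n_{i+1}-1\le2(n_i-1)$, and the path has at most $2^{i-1}$ nodes of stage $i+1$. Taking $i=\tau-2$ bounds the integer slope by $2^{\tau-3}$.

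If $\tau\le1$, define $\eta$ without the indicator. Only edges at the ground can then have a nonzero right-hand side, equal to one. The path uses exactly one edge at the ground, so the slope is $0$ or $1$. $\square$

## Appendix B: Constructions for One Supplier

Until the proof of Theorem 2(c), the lead time is one, costs are stationary and demands are independent. Capacities are zero where stated. Elsewhere they exceed total demand and can be ignored. With the accounting of Section 4, $U_t(x)=\min_{q\ge0}J_t(x,q)$, where

$$J_t(x,q)=\mathbb E\big[p(D_t-x)^++h(x-D_t)^++U_{t+1}\big((x-D_t)^++q\big)\big].$$

The function $J_t$ is jointly convex, because it is the value of a linear program plus an affine term. Each $k_t(s)$ is an interval, possibly a single point. Sums and differences of intervals are taken elementwise.

**Lemma EC.2.** *Let $D_t$ equal $M$ with probability $P\in(0,1)$ and $d$ otherwise. Suppose $\lambda=s-h+P(h+p)>0$, and put $s^+=\lambda/(1-P)$ and $s^-=-\lambda/P$. Suppose $k_{t+1}(s^\pm)$ are nonempty and bounded, and $M>d+\max k_{t+1}(s^+)-\min k_{t+1}(s^-)$. Then $k_t(s)=d+k_{t+1}(s^+)-k_{t+1}(s^-)$.*

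*Proof.* For $d\le x\le M$, put $y=x-d+q$. Then

$$J_t(x,q)-sx=\text{const}+P\,[U_{t+1}(q)-s^-q]+(1-P)\,[U_{t+1}(y)-s^+y].$$

This is minimized exactly when $q\in k_{t+1}(s^-)$ and $y\in k_{t+1}(s^+)$. Since $s^-<s^+$, such points have $y\ge q$, so $d\le x<M$. By convexity no minimizer has $x\ge M$. For $x<d$ the derivative in $x$ is $-p-s$, which is negative because $\lambda>0$. So no minimizer has $x<d$ either. $\square$

After a period $r$ we use one of two deterministic endings, with a large constant $R$.

- *Ending A:* $T=r+m$, and no orders are allowed from period $r$ on. The last $m$ demands are $R+\mu_t$.
- *Ending B:* $T=r+m+1$, and orders are allowed. Period $r+1$ has zero demand, with $\mu_{r+1}=0$. The last $m$ demands are $R+\mu_t$.

In Ending B nothing is ordered in period $r$, because ordering one period later saves holding cost. Let $\zeta_0=0$, and let $\zeta_j$ be the sum of the first $j$ of the last $m$ shifts. We take $\mu\in[0,1]^T$, so $\zeta_j\in[0,m]$.

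In both endings $U_r(x)=\mathbb E\,\Gamma(x-D_r)$, where $\Gamma$ is convex and piecewise linear with breakpoints $jR+\zeta_j$, $j=0,\dots,m$. Its successive derivatives are

$$
\begin{aligned}
\text{A:}&\quad -p,\ \ h-p,\ \dots,\ mh-p,\ \ mh+c-v;\\
\text{B:}&\quad -p,\ \ 2h,\ \dots,\ (m+1)h,\ \ (m+1)h+c-v.
\end{aligned}
$$

Let $\gamma_j>0$ be the jump at the $j$th breakpoint and $G>0$ the last derivative. Neither depends on $R$ or $\mu$.

An *order statistic* is a function $\phi(\zeta)$ equal to the $\kappa$th smallest entry of a fixed finite list of terms $a_e+\zeta_{j_e}$, for a fixed $\kappa$.

**Lemma EC.3.** *Let $-p<s_1<\dots<s_N<G$, and let $\phi_1,\dots,\phi_N$ be order statistics. There are $R$, constants $C_i$, and a finitely supported $\xi\ge0$ with rational probabilities such that $D_r=\xi+\mu_r$ gives*
$$k_r(s_i)=\{\mu_r+C_i+\phi_i(\zeta)\}\quad\text{for all }i\text{ and }\mu.$$

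*Proof.* By translation we may take $\mu_r=0$. Choose $\rho>m+\max|a_e|$, with the maximum over all the lists. Choose $R>2\rho$, and put $W=4(m+1)R$ and $C_i=iW$. Call $[C_i-\rho,C_i+\rho]$ window $i$.

For entry $e$ of list $i$, give $\xi$ an atom at $C_i+a_e-j_eR$ with mass $\delta/\gamma_{j_e}$. Exactly one breakpoint of this atom's copy of $\Gamma$ lies in a window. That breakpoint is $C_i+a_e+\zeta_{j_e}$, and it raises $U_r'$ by $\delta$.

Add atoms at $C_i-W/2$ with masses $f_i$, for $i=1,\dots,N+1$. None of their breakpoints lies in a window. The derivative of $U_r$ at the left end of window $i$ is

$$-p+(p+G)(f_1+\dots+f_i)+\delta\,\omega_i,$$

where $\omega_i$ does not depend on $\mu$, $\delta$ or the $f$'s. Choose $f_1,\dots,f_N$ to make this equal to $s_i-(\kappa_i-\frac12)\delta$, and give $f_{N+1}$ the remaining mass. For small $\delta$ all masses are positive, because $-p<s_1<\dots<s_N<G$.

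Inside window $i$, the derivative then crosses $s_i$ strictly at the $\kappa_i$th breakpoint, counted with multiplicity. This conclusion rests on finitely many strict inequalities in the masses, so they can be perturbed to rational values. $\square$

**Lemma EC.4.** *Let $r\ge3$ and $n=2^{r-3}$. Given order statistics $\phi_1^\pm,\dots,\phi_n^\pm$, a constant $C_0$ and either ending, there is a residual tree with independent demands whose unique first order is*
$$\Big(\mu_1+\mu_2+C_0+\sum_{i=1}^n\big[\phi_i^+(\zeta)-\phi_i^-(\zeta)\big]\Big)^+.$$

*Proof.* Start with $\Sigma_2=\{0\}$. For $t=2,\dots,r-1$, choose a rational $P_t$ with $P_t(h+p)-h>\max_{s\in\Sigma_t}|s|$. Let $\Sigma_{t+1}=\{s^+,s^-:s\in\Sigma_t\}$, in the notation of Lemma EC.2. The maps $s\mapsto s^+>0$ and $s\mapsto s^-<0$ are injective, so $|\Sigma_r|=2n$.

All these values can be kept arbitrarily near zero. Indeed, if $\Sigma_t\subset[-\delta,\delta]$ with $\delta$ small, take $P_t(h+p)-h\in(\delta,2\delta)$. Then $\Sigma_{t+1}\subset[-C\delta,C\delta]$ for a constant $C$ that depends only on $h$ and $p$. In particular we can have $\Sigma_r\subset(-p,G)$.

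Give $0\in\Sigma_2$ a plus sign. Let $s^+$ inherit the sign of $s$, and give $s^-$ the opposite sign. Half the points of $\Sigma_r$ then have each sign. Use Lemma EC.3 to assign the $\phi_i^+$ to the plus points and the $\phi_i^-$ to the minus points.

For $t=r-1,\dots,2$, let $D_t-\mu_t$ equal a large $M_t$ with probability $P_t$, and $d_t\ge0$ otherwise. Apply Lemma EC.2 in each period. Terms common to all targets of a period cancel in the next difference, so $k_2(0)$ is the single point

$$\mu_2+C+\sum_i(\phi_i^+-\phi_i^-)$$

for a constant $C$. By raising $d_2$ we can ensure $C\ge C_0+1$. Let $I_0=C-C_0$ and $D_1=\mu_1$. The first order uniquely minimizes $U_2(I_0-\mu_1+q)$ over $q\ge0$, which gives the formula. $\square$

**Proof of Theorem 2(b) and (c).** Let $\ell=1$ and $m=1$, so that $\zeta_1=\mu_T=\theta$. Use Ending A with $r=T-1$, which gives $n=2^{T-4}$, or Ending B with $r=T-2$, which gives $n=2^{T-5}$. Define

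$$\phi_i^\pm(\theta)=\int_0^\theta\mathbf 1\{\pm g'(x)\ge i\}\,dx .$$

Then $g=g(0)+\sum_{i\le n}(\phi_i^+-\phi_i^-)$. By Lemma EC.4, it suffices to show that every continuous piecewise linear $\phi$ with slopes $0$ and $1$ is an order statistic.

Extend $\phi$ by constants outside $[0,1]$. It then has $N+1$ flat pieces alternating with $N$ rising ones. Extend each piece to a line. Both $\phi$ and $\theta-\phi$ are nondecreasing. So on any piece, the flat lines from the left and the rising lines from the right lie weakly below $\phi$, and the other lines lie weakly above it. There are always $N$ lines of the first kind and $N$ of the second. Hence $\phi$ is the median of the $2N+1$ lines. This proves the case $\ell=1$ and Remark 1.

For $\ell\ge2$, take the lead-time-one instance with horizon $T'=T-\ell+1$. Let $\xi_1,\dots,\xi_{T'}$ be its unshifted demands, and put $\xi_t=0$ for other $t$. In the new instance, period $t$ has unshifted demand $\xi_{t-\ell+1}$, and $\xi_t$ is revealed at the end of period $t$. The order of period $t$ is placed knowing $\xi_1,\dots,\xi_{t-1}$, and it arrives just before demand $\xi_{t+1}$. The two problems are therefore identical, apart from a constant cost of holding $I_0$. This proves (b).

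To obtain a residual tree, use the demands $\xi_{t-\ell+1}+\delta\xi_t$, with residuals $\delta\xi_t$. Each earlier $\xi$ is a linear function of earlier demands, so this is a regression on lagged demands. The tree is unchanged and the demands move by $O(\delta)$. Lemma EC.1 gives uniform convergence of the response curves as $\delta\to0$. $\square$

Closing all suppliers but one and taking $g$ linear gives the lower bound in Theorem 1(ii), also for residual trees.

**Proof of Theorem 3.** The map from the last $m$ shifts to $\zeta$ is a linear bijection of $[0,1]^m$ onto a compact set $\mathcal Z$. Let $\mathcal G$ be the set of integer combinations of order statistics. It contains the constants. After padding with zeros, each element of $\mathcal G$ has the form used in Lemma EC.4 for every large $r$. Using Ending B, it suffices to show that $\mathcal G$ is dense in $C(\mathcal Z)$.

For $a\in\mathbb R^m$ put $\psi_a=\max\{0,\zeta_1-a_1,\dots,\zeta_m-a_m\}$. Every $\max\{\psi_a,x\}$ with $x\ge0$ is an order statistic. On a bounded interval of $\mathbb R_+$, any continuous $f$ is a uniform limit of piecewise linear functions with integer slopes. Each of those is a constant plus an integer combination of functions $\max\{\cdot,x\}$. So the closure of $\mathcal G$ contains every $f\circ\psi_a$, and hence their real linear span.

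Suppose a finite signed measure on $\mathcal Z$ annihilates this span. By bounded convergence it vanishes on every set $\{\psi_a=0\}=\{\zeta\le a\}$, so it is zero. The Hahn–Banach theorem gives density. $\square$

**Proof of Proposition 1.** Let $D_{T-1}=0$ and $D_T=1+\theta$, with $\theta\in[0,1]$. Then $k_{T-1}(h)=[0,1+\theta]$. Each $U_t$ is jointly piecewise affine in $(x,\theta)$, so its derivative in $x$ takes only finitely many values over all $\theta$.

Suppose $k_{t+1}(s)$ has length $\Delta(\theta)$ for some $s>0$. Let $\bar s$ be the last derivative of $U_{t+1}$.

*Copying the interval.* Let $D_t$ be $0$ with a small rational probability $\delta$, and a large $M$ otherwise. Choose $\delta$ so that $-\delta s/(1-\delta)$ is not a derivative value of $U_{t+1}$. Lemma EC.2 with $\lambda=\delta s$ shows that $k_t(\sigma^-)$ has length $\Delta$, where

$$\sigma^-=-p+\delta(h+p+s)<0.$$

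Put $\sigma^+=h+\delta\bar s+(1-\delta)s$. For $x<M$, the derivative of $J_t$ in $x$ is less than $\sigma^+$. For $x\ge M$, with $y=x-M+q$,

$$J_t(x,q)-\sigma^+x=\text{const}+(1-\delta)[U_{t+1}(y)-sy]+[\delta\bar s+(1-\delta)s]\,q .$$

So $k_t(\sigma^+)=M+k_{t+1}(s)$, which also has length $\Delta$.

*Adding the copies.* In period $t-1$ apply Lemma EC.2 with $P=\sigma^+/(\sigma^+-\sigma^-)$ and $\lambda=(1-P)\sigma^+$. Then $k_{t-1}(s')$ has length $2\Delta$, where

$$s'=(1-P)h-P(p+\sigma^-).$$

As $\delta\to0$, $p+\sigma^-$ tends to zero and $P$ stays away from one. So $s'>0$ for small $\delta$, and the two steps can be repeated.

Perform them $n$ times in periods $T-2,\dots,3$, and copy once more in period 2. Then $k_2(\sigma^-)$ has length $2^n(1+\theta)$ for some $\sigma^-<0$. One of its endpoints must move by at least $2^{n-1}$ as $\theta$ goes from $0$ to $1$.

Finally, take $I_0$ beyond the last breakpoint of $U_2$, and let $\bar s>0$ now be the last derivative of $U_2$. Let $D_1$ be $0$ with probability $\delta'$ and larger than $I_0$ otherwise. The first order is $k_2(-\delta'\bar s/(1-\delta'))$. Choosing this argument just below or just above $\sigma^-$ selects either endpoint, uniquely and for all $\theta$. $\square$

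## Appendix C: Proof of the Lower Bound in Theorem 1(iii)

We may append an idle period, with a small holding cost offset by a higher salvage value, without changing the problem. So assume $T=\ell+7+2k$ with $k\ge0$. Put $A=T-1$ and $\theta=\mu_T$.

**Orders and costs.** The supplier with lead time $\ell$ takes orders $y_a$ arriving in periods $a=\ell+1,\dots,A$, at unit cost $2$. The supplier with lead time $\ell'$ takes one order $f$ arriving in period $A-1$, at unit cost $4$. These orders have capacity $2$, and all other capacities are zero. Since $1\le\ell'\le\ell-2$, the orders are placed in the sequence $y_{\ell+1},\dots,y_A,f$, and $f$ is placed no later than period $A-2$.

Let $I_0=1$, $v=0$, and $h_t=1$ for $t<T$. Let $b_t=5$ for $t<A$, $b_A=3$ and $b_T=1$. The *nominal point* has $\theta=0$ and gives value $1$ to the current order and all earlier ones.

**Demand.** Let $M=4T$, which exceeds any stock. Demand is a scheduled amount plus a shock. The shock occurs only in period $A-2$, where it equals $M$ with probability $1/10$, independently of everything else. No order can react to it.

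Scheduled demand is zero before period $\ell$. After each order is placed, a random signal at the end of that period selects a branch. The signal after $y_a$ fixes scheduled demands only in periods from $a-2$ on. The signal after $f$ does so only from period $A-1$ on. Since $\ell\ge3$ and $\ell'\ge1$, scheduled demand is always known before its period starts.

We will use the following fact repeatedly.

(V) *Suppose no demand is scheduled from a unit's arrival through period $A$. Then the unit saves at most $0.1\cdot5+0.9\cdot1=1.4$ in expectation, which is less than its price.*

All costs below are optimal values of linear programs, so they are convex. We describe them near the nominal point.

**Lemma EC.5.** *Let $z$ be the deviation of the current order from $1$. Suppose two branches have costs of the form "affine $+\ \kappa_i|N_i+r_iz|$" for $i=1,2$. Here $\kappa_i>0$, $r_i\ne0$, and $N_i$ is linear in $\theta$ and the earlier deviations. Then these branches and two others can be given positive rational probabilities so that the cost, minimized over $z$, is*
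$$\text{affine}+\kappa\,|N_1/r_1-N_2/r_2|,\qquad\kappa>0.$$

*Proof.* Add a *low* branch, which schedules demand $M$ in period $T$ and zero in the other periods not yet fixed. By (V), its later orders are zero. Its cost, including the purchase of the current order, is affine and strictly increasing in $z$.

Add a *high* branch, which schedules demand $M$ in every period not yet fixed. Every unit is sold on arrival and saves more than its price. So its cost is affine and strictly decreasing in $z$.

Give the two original branches small positive rational probabilities $\pi_i$. Divide the remaining probability between the low and high branches so that the affine part of the expected cost does not depend on $z$. All data are rational, so these probabilities are rational too. Then

$$\min_z\sum_{i=1}^2\pi_i\kappa_i|N_i+r_iz|=\min_i\{\pi_i\kappa_i|r_i|\}\cdot|N_1/r_1-N_2/r_2|.$$

The minimum is attained near $z=0$, so by convexity it is global. $\square$

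For $\ell+1\le a\le A-1$, a *continuation for $a$* is a subtree, entered after $y_a$ is placed, that fixes the scheduled demands from period $a-1$ on. Its cost depends only on $\theta$, on $y_a$, and on the stock $X$ in period $a-1$ after delivery. Let $x$ and $y$ be the deviations of $X$ and $y_a$ from their nominal values $\bar X$ and $1$.

Let $\mathcal R_a$ be the set of pairs $(r,\nu)$ such that, for each $\bar X\in\{1,\dots,a\}$, some continuation has cost

$$\text{affine}+\kappa\,|x+ry-\nu\theta|,\qquad\kappa>0.$$

In Steps 1 and 2, scheduled demands that are not mentioned are $M$ in period $T$ and zero elsewhere.

**Step 1: Simple continuations.** For $a\le A-2$, schedule demand $\bar X+1$ in period $a$. Later orders are zero by (V), and the only nearby kink is at $x+y=0$. So $(1,0)\in\mathcal R_a$.

For $a\le A-3$, schedule $\bar X+1$ in period $T$ instead. Later orders are again zero. The only nearby kink occurs without the shock, at $x+y-\theta=0$. So $(1,1)\in\mathcal R_a$.

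**Step 2: The crossing order.** Let $a=A-1$, and let $z$ and $w$ be the deviations of $y_A$ and $f$. After $f$ is placed, consider two branches.

- Demand $\bar X+2$ in period $A-1$ gives the kink $x+y+w$, in the outcome without the shock.
- Demand $3$ in period $A$ gives the kink $y+z+w$, in the outcome with the shock.

In each branch the other outcome is locally affine, because $\bar X>0$. Lemma EC.5 eliminates $w$ and yields a subtree, entered after $y_A$ is placed, with the kink $x-z$.

Two other branches are available after $y_A$ is placed. They schedule demand $\bar X+2$, or demand $2$, in period $A$. In both, $f=0$, because a unit saves at most $3$ and costs $4$. Their kinks are $x+y+z$ (without the shock) and $y+z$ (with it).

Combining each of them with $x-z$ by Lemma EC.5 gives the kinks $2x+y$ and $x+y$. So $(\frac12,0)$ and $(1,0)$ belong to $\mathcal R_{A-1}$.

**Step 3: Recursion.** Let $a\le A-2$, and take $(r,\nu),(r',\nu')\in\mathcal R_{a+1}$ with $r,r'\ne0$. Let $z$ be the deviation of $y_{a+1}$.

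In one branch, schedule zero demand in period $a-1$ and use the first continuation at nominal stock $\bar X+1$. Its kink is $x+y+rz-\nu\theta$. In another, schedule demand $M$ in period $a-1$ and use the second continuation at nominal stock $1$. Its kink is $y+r'z-\nu'\theta$. Lemma EC.5 gives

$$\Big(1-\frac r{r'},\ \ \nu-\nu'\frac r{r'}\Big)\in\mathcal R_a.\tag{EC.1}$$

**Step 4: Repeated squaring.** Write $r$ for the pair $(r,0)$. By Steps 1 and 2, $1\in\mathcal R_a$ for every $a\le A-1$.

From $\frac12,1\in\mathcal R_{A-1}$, rule (EC.1) gives $-1,\frac12\in\mathcal R_{A-2}$, and then $2,\frac12\in\mathcal R_{A-3}$. If $\lambda^{\pm1}\in\mathcal R_a$ with $\lambda>1$, it gives $1-\lambda^{\pm2}\in\mathcal R_{a-1}$. Applying it again with $r'=1$ gives $\lambda^{\pm2}\in\mathcal R_{a-2}$.

So $2^{\pm2^k}\in\mathcal R_{A-3-2k}$. With $L=2^{2^{k+1}}$, it follows that $1-1/L\in\mathcal R_{A-4-2k}$. Combining this pair with $(r',\nu')=(1,1)$ gives

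$$\big(1/L,\ -(1-1/L)\big)\in\mathcal R_{A-5-2k}=\mathcal R_{\ell+1}.$$

**Step 5: The first order.** At the root, $X=I_0=1$ is fixed. Use the continuation just built, together with a low and a high branch that remove the affine dependence on $y$, as in Lemma EC.5. Near the nominal point, the cost is a function of $\theta$ alone plus a positive multiple of $|y+(L-1)\theta|$.

For small $\theta\ge0$, the unique first order is therefore $1-(L-1)\theta$. Since $k+1=(T-\ell-5)/2$, this is the claimed bound.

**Step 6: Residual trees.** Let $N$ be a common denominator of all signal probabilities. Generate the signals from independent variables $\sigma_t$, uniform on $\{1,\dots,N\}$. This only splits branches into identical copies, which changes no cost-to-go function.

Let the period-$t$ residual be the shock plus $\delta\sigma_t$. For small $\delta>0$, past demands determine the past $\sigma$'s. The scheduled demand is then a function of past demands, and it serves as a dynamic covariate with coefficient one.

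The result is a residual tree whose demands differ from the constructed ones by $O(\delta)$. By Lemma EC.1, its first order converges uniformly in $\theta$ as $\delta\to0$. The supremum of the absolute slopes over residual trees is therefore at least $L-1$. $\square$
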